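# Sparse Networks for Closest-Neighbor Greedy Routing: A Sharp Threshold at Stretch Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network creation game of Berger, Friedrich, Lenzner, Machaira and Ruff, agents buy directed edges and pay for the stretch of their *shortest* greedy paths. A device with only local knowledge cannot identify these paths. It typically forwards each packet to the neighbor closest to the destination, which can be far worse. We ask how many edges a network needs so that this rule itself finds short paths.

In Euclidean space of fixed dimension $d\ge2$ there is a sharp threshold at stretch 3. For every $\varepsilon>0$, every point set has a network of bounded out-degree in which all closest-neighbor paths have stretch at most $3+\varepsilon$. For every constant stretch below 3, some planar sets of $n$ points require $\Omega(n^2)$ edges. Stretch exactly 3 is impossible with bounded out-degree. Our network can also be chosen so that every source has average stretch at most $1+\varepsilon$. Hence, in fixed dimension, the game with closest-neighbor forwarding has constant-factor approximate Nash equilibria for every edge price $\alpha$, and the factor tends to 1 if $\alpha=o(n)$.

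## 1 Introduction

Greedy routing delivers packets without routing tables: a node only compares the positions of its neighbors with that of the destination. Berger et al. [4] study how selfish agents form networks that support it. They show that, in the Euclidean plane, $\Theta$-graphs are almost stable and have low stretch.

Their model charges each pair of agents for the best greedy path, whatever it takes to find it. As they remark, always forwarding to the neighbor closest to the destination can produce arbitrarily longer paths. This leaves open whether the rule or the network is to blame. *Does every point set have a sparse network on which the closest-neighbor rule has low stretch, and how low can that stretch be?*

The difficulty is that under this rule an additional edge can hurt. Suppose that $u$ has an edge to $w$, and that the destination lies just beyond the midpoint of the segment $uw$. If $u$ has no better neighbor, the packet overshoots to $w$ and must come back, for a stretch of almost 3. A shorter edge repairs this, but it can be overshot in turn.

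We show that this obstacle determines the answer. It can force quadratically many edges, and every other source of detours can be made negligible with a constant number of edges per node.

### 1.1 Model and Preliminaries

Let $\mathcal P$ be a set of $n\ge2$ points in $\mathbb R^d$, and let $|uv|$ denote Euclidean distance. The *spread* of $\mathcal P$ is the ratio of its largest to its smallest distance. A *network* is a directed graph $G$ on $\mathcal P$, with edge lengths given by the distances.

A path to $t$ is *greedy* if every hop strictly decreases the distance to $t$. The network *enables greedy routing* if every node $u$ has, for every $t\ne u$, an out-neighbor strictly closer to $t$. A greedy path to $t$ is *steepest* if every hop goes to an out-neighbor that is closest to $t$. The *stretch* of a path from $s$ to $t$ is its length divided by $|st|$.

The *forwarding stretch* $\mathrm{fs}_G(s,t)$ is the largest stretch of a steepest path from $s$ to $t$. If forwarding from $s$ can get stuck, it is a large penalty $Z\ge\alpha+1$, where $\alpha>0$ is the edge price.

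In the *forwarding game*, every agent $u\in\mathcal P$ chooses its set $S_u$ of out-neighbors and has cost
$$c_u=\alpha|S_u|+\sum_{t\ne u}\mathrm{fs}_G(u,t).$$
This is the game of [4] with steepest paths in place of shortest greedy paths. A network is a *$\beta$-approximate Nash equilibrium* ($\beta$-NE) if no agent can get its cost below $c_u/\beta$ by changing $S_u$. The *social cost* is $\sum_u c_u$.

### 1.2 Discussion of the Model Assumptions

**Considering Euclidean Metrics:** In 1-2-metrics every greedy path has stretch at most $3/2$ [4]. In the tree metrics of [4], and on the line, the underlying tree has forwarding stretch 1. So the plane is the first setting in which our question arises.

**Breaking Ties:** Our upper bounds hold for the worst way of breaking ties between equally close neighbors. Our lower bounds hold for the best way.

**Using Directed Edges:** We follow [4]. The threshold for the number of edges is the same for undirected networks (Theorems 2.4 and 3.3).

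### 1.3 Related Work

Network creation games go back to Fabrikant et al. [10]. Stretch costs were introduced by Moscibroda, Schmid and Wattenhofer [19] and combined with greedy routing in [4]. Lenzner and Machaira [17] analyze the variant that only asks for greedy reachability, and name stretch guarantees as future work.

Closest-neighbor forwarding always succeeds on Delaunay triangulations, but its stretch there is unbounded [5]. Si et al. [20] show that its hop stretch on Yao graphs and $\Theta$-graphs is unbounded. Constant stretch on sparse graphs is known for other local rules, such as $\Theta$-routing [7, 16] and the rule in [3]. Another line of work replaces the true positions by virtual coordinates [11]. For shortest paths, the average stretch of sparse networks is studied in [9].

The work closest to ours comes from nearest neighbor search, where the same rule is used but hops are counted. Arya and Mount [2] enable greedy routing with bounded out-degree. Indyk and Xu [15] and Lu and Tao [18] give networks with $O(n\log\Delta)$ edges, for spread $\Delta$, in which each hop shrinks the distance by a constant factor. Diwan et al. [8] achieve two hops with $O(n^{3/2}\sqrt{\log n})$ edges. These guarantees imply constant stretch, and they are the best edge bounds for it that we know of. Linear-size Euclidean search graphs appear in [13, 18], with bounds on query time rather than path length.

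We use several standard tools: the farthest-first order [12], cones [7, 16], degree reduction by passing duties to nearby points [1, 6], and a pigeonhole choice of scales in the spirit of [14]. Nets and cones are also combined in [18]. That paper has an $\Omega(n\log\Delta)$ lower bound for navigability in an ultrametric. Like ours, it places a large cluster next to exponentially spaced points, but its argument rests on ties.

### 1.4 Our Contribution

We determine for which stretch values closest-neighbor forwarding works on sparse Euclidean networks. See Table 1. To our knowledge, no linear bound on the number of edges was known for any constant stretch.

| Guarantee | Edges | Maximum out-degree |
|---|---|---|
| all stretches $\le\tau$, for $1<\tau<3$ | $\Theta(n^2)$ | $\Theta(n)$ |
| the same, for spread $\le\Delta$ with $\Delta\ge n^2$ | $\Theta(n\min\{n,\log\Delta\})$ | $\Theta(\min\{n,\log\Delta\})$ |
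| all stretches $\le3$ | not determined | unbounded |
| all stretches $\le3+\varepsilon$ | $\Theta(n)$ | $O(1)$ |
| in addition, average $\le1+\varepsilon$ for every source | $\Theta(n)$ | $O(1)$ |

*Table 1: Worst-case requirements for forwarding stretch, for fixed $d\ge2$, $\tau$ and $\varepsilon$.*

The main idea of the upper bound is to let every edge end in a node that can make far more progress than the length of that edge. Then only one hop of a path can cause a significant detour. The lower bound is a spiral on which repairing one overshoot always creates the next.

For the game, we show that the $\Theta_8$-graph, which is a 5-NE in the model of [4], can be a factor $\Omega(n)$ away from stability under closest-neighbor forwarding when $\alpha$ is constant. Our networks restore a constant factor, though one much larger than 5.

## 2 Stretch Above Three

### Delegates

We want a node to serve as a landing point for edges of a certain length. To keep degrees bounded, we first distribute these duties among the points.

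**Lemma 2.1.** *Every $y\in\mathcal P$ can be given at most two intervals $(a,b]$, with $0\le a<b\le\infty$, such that:*

1. *One interval of $y$ has $a=0$.*
2. *If $(a,b]$ is an interval of $y$, then no $z\in\mathcal P$ satisfies $5a<|yz|<b/10$.*
3. *For every $z\in\mathcal P$ and $\delta>0$ there is a point $\mathrm{del}(z,\delta)\in\mathcal P$ at distance less than $4\delta$ from $z$ that has an interval containing $\delta$.*

*Proof.* Order $\mathcal P$ by starting anywhere and always appending a point farthest from the points chosen so far. Let the *radius* $r(x)$ be the distance from $x$ to the set of earlier points, with $r=\infty$ for the first point. Radii are non-increasing, and hence
$$\text{for all } z\in\mathcal P,\ \delta>0\text{ there is } x\in\mathcal P \text{ with } r(x)\ge\delta \text{ and } |xz|<\delta. \tag{1}$$

For each point $y$ but the first, let its *parent* be the earliest point $x$ with $|xy|\le3r(y)$. The parent precedes $y$. Let $x$ have the children $y_1,\dots,y_k$, in this order, and put $r_0=r(x)$ and $r_j=r(y_j)$. Give the interval $(r_j,r_{j-1}]$ to $y_j$, unless it is empty, and give $(0,r_k]$ to $x$. Every point receives at most two intervals, and (1) of the lemma holds.

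The intervals created for $x$ partition $(0,r(x)]$, and the holder of such an interval $(a,b]$ is within distance $3a$ of $x$. For property 3, choose $x$ by equation (1) and take the holder of the interval created for $x$ that contains $\delta$.

For property 2, let $(a,b]$ be created for $x$ and held by $y$, and suppose that $5a<|yz|<b/10$. Then $D=|xz|$ satisfies
$$2a<D\le|yz|+3a<b/6.$$
By equation (1) there is $z'$ with $r(z')\ge D/2$ and $|zz'|<D/2$. Thus $0<|xz'|<3D/2$. Since $r(x)\ge b>6D$, the point $z'$ comes after $x$, and so $r(z')<3D/2$.

We have $|xz'|\le3r(z')$. A point earlier than $x$ within distance $3r(z')$ of $z'$ would be within distance $6D<r(x)$ of $x$, which is impossible. So $z'$ is a child of $x$ whose radius lies strictly between $a$ and $b$. No such child exists. ∎

### The Network

Fix parameters $0<\eta\le1/100$ and $\Lambda\ge1/\eta$, and put $K=4\Lambda/\eta$. Partition $\mathbb R^d\setminus\{0\}$ into $O_d(1)$ cones such that unit vectors in the same cone are at distance at most $1/4$. If $z-y$ and $t-y$ lie in the same cone and $|yz|\le|yt|$, then
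$$|zt|\le|yt|-\tfrac34|yz|. \tag{2}$$
To see this, go from $z$ to $t$ via the point of the segment $yt$ at distance $|yz|$ from $y$.

For each interval $(a,b]$ of a point $y$, put the following points into a set $T(y)$:

- all $z\in\mathcal P$ with $a<|yz|\le Kb$;
- for each cone with apex $y$, a nearest point $z\in\mathcal P$ in it with $|yz|>Kb$, if there is one.

By Lemma 2.1,
$$\text{the distances from } y \text{ to } T(y) \text{ lie in } O_d(1) \text{ ranges of the form } [\rho,10K\rho]. \tag{3}$$

Now choose any *watch lists* $W(y)$ with $T(y)\subseteq W(y)\subseteq\mathcal P\setminus\{y\}$. Scan $W(y)$ in any order, and *keep* a point $z$ unless an already kept point is within distance $\eta|yz|$ of it. For each kept $z$, create an edge from $y$ to $\mathrm{del}(z,\eta|yz|)$. Call the resulting network $G$.

We say that $y$ *sees* $t$ if $y$ has an out-neighbor within distance $6\eta|yt|$ of $t$.

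**Lemma 2.2.** *The network $G$ has the following properties.*

1. *Every $y$ sees all points of $W(y)$.*
2. *If the distances from $y$ to $W(y)$ lie in $L$ ranges $[\rho,2\rho]$, then $y$ has out-degree at most $L(5/\eta)^d$.*
3. *An edge of length $\ell$ created for $z\in W(y)$ satisfies $\ell/2<|yz|<2\ell$.*
4. *Greedy routing is enabled.*
5. *Let $(y,w)$ be an edge of length $\ell$ and let $|wt|\ge2\eta\ell$. Then $w$ sees $t$, or $w$ has an out-neighbor $w'$ with $|w't|\le|wt|-\Lambda\ell$.*

*Proof.* For $t\in W(y)$ there is a kept point $z$ with $|zt|\le\eta|yt|$. The edge created for $z$ ends within distance $\eta|yt|+4\eta(1+\eta)|yt|\le6\eta|yt|$ of $t$. This proves 1.

Kept points at distance between $\rho$ and $2\rho$ from $y$ are more than $\eta\rho$ apart, so 2 follows by comparing volumes. Property 3 holds because the edge ends within distance $4\eta|yz|$ of $z$.

For 4 and 5 we use the following claim. *If $(a,b]$ is an interval of $w$ and $|wt|>a$, then $w$ sees $t$ or has an out-neighbor $w'$ with $|w't|\le|wt|-Kb/2$.* Indeed, if $|wt|\le Kb$, then $t\in T(w)$. Otherwise $T(w)$ contains a point $z$ in the cone of $t$ with $Kb<|wz|\le|wt|$. Since $w$ sees $z$, inequality (2) gives an out-neighbor $w'$ with
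$$|w't|\le|wt|-(\tfrac34-6\eta)|wz|\le|wt|-Kb/2.$$

The claim for the interval with $a=0$ gives 4. For 5, let $w=\mathrm{del}(z,\eta|yz|)$. Then $w$ has an interval $(a,b]$ containing $\eta|yz|$. By 3 we have $a<2\eta\ell$ and $b>\eta\ell/2$. So the claim applies, and $Kb/2\ge\Lambda\ell$. ∎

### Worst-Case Stretch

Property 5 forces the hops of a steepest path to grow geometrically until some node sees the destination.

**Lemma 2.3.** *Every steepest path in $G$ has stretch at most $3+27\eta$. If a steepest path from $s$ to $t$ has stretch greater than $1+32\eta$, then, with $D=|st|$, there is a node $u\neq t$ such that*

- *$|su|\le D/\Lambda$,*
- *$u$ does not see $t$, and*
- *$u$ has an outgoing edge of length in $(\eta D,2D)$.*

*Proof.* Let the path be $s=x_0,x_1,\dots$ and put $\ell_i=|x_ix_{i+1}|$. The path is greedy, so $\ell_i<2D$ for all $i$. Let $m\ge1$ be the first index with $|x_mt|\le6\eta D$. No node $x_i$ with $i\le m-2$ sees $t$, since otherwise $|x_{i+1}t|\le6\eta D$.

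For $1\le i\le m-2$ we have $|x_it|>6\eta D>2\eta\ell_{i-1}$. We apply Lemma 2.2(5) to the edge $(x_{i-1},x_i)$. Since the path is steepest,
$$|x_it|-|x_{i+1}t|\ge\Lambda\ell_{i-1}.$$
Summing over $i$ gives
$$\ell_0+\dots+\ell_{m-3}\le D/\Lambda\le\eta D. \tag{4}$$
Moreover, $\ell_{m-1}\le|x_{m-1}t|+|x_mt|\le(1+6\eta)D$.

Let $\sigma$ be the largest stretch of a steepest path in $G$. The part after $x_m$ is itself a steepest path, so it has length at most $6\eta\sigma D$. With $\ell_{-1}=0$, the whole path has length at most
$$(1+7\eta+6\eta\sigma)D+\ell_{m-2}. \tag{5}$$
For a path of stretch $\sigma$ this yields $\sigma\le3+7\eta+6\eta\sigma$. Hence
$$\sigma\le\frac{3+7\eta}{1-6\eta}\le3+27\eta<4.$$

So (5) is at most $(1+31\eta)D+\ell_{m-2}$. If the stretch exceeds $1+32\eta$, then $m\ge2$ and $\ell_{m-2}>\eta D$. By (4), the node $u=x_{m-2}$ has the required properties. ∎

**Theorem 2.4.** *For every $\varepsilon\in(0,1)$, every finite $\mathcal P\subset\mathbb R^d$ has a network with out-degree $O_d(\varepsilon^{-d}\log(2/\varepsilon))$ that enables greedy routing and in which all steepest paths have stretch at most $3+\varepsilon$. The stretch bound remains true if all edges are made undirected.*

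*Proof.* Take $\eta=\varepsilon/100$, $\Lambda=1/\eta$ and $W(y)=T(y)$. The degree bound follows from (3) and Lemma 2.2(2). The stretch bound is Lemma 2.3.

For the undirected network, define $m$ as in the proof of Lemma 2.3. Again no $x_i$ with $i\le m-2$ sees $t$. Suppose that such an $x_i$ is left by traversing an edge $(x_{i+1},x_i)$ of $G$ backwards. Since $|x_it|>2\eta\ell_i$, Lemma 2.2(5) offers $x_i$ progress at least $\Lambda\ell_i>\ell_i$. The chosen hop makes progress at most $\ell_i$, a contradiction. So the hops $0,\dots,m-2$ use edges of $G$ forwards, and the proof of Lemma 2.3 applies unchanged. ∎

### Average Stretch

By Lemma 2.3, a destination can suffer a significant detour only if its distance is comparable to one at which a watch list begins or ends. We now extend the watch lists so that they begin and end where there are few points.

**Theorem 2.5.** *For every $\varepsilon\in(0,1)$, every finite $\mathcal P\subset\mathbb R^d$ has a network $G$ with out-degree $O_d(\varepsilon^{-d-1}\log(2/\varepsilon))$ that enables greedy routing and satisfies, for every $s\in\mathcal P$,*
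$$\max_{t\ne s}\mathrm{fs}_G(s,t)\le3+\varepsilon\qquad\text{and}\qquad\frac1{n-1}\sum_{t\ne s}\mathrm{fs}_G(s,t)\le1+\varepsilon.$$

*Proof.* Put
$$\eta=\frac{\varepsilon}{100+6\cdot5^d},\qquad q=\eta^{-2},\qquad M=\lceil1/\eta\rceil,\qquad \Lambda=R=q^{M+1}.$$
For $h\in\mathbb Z$ let $X_h=\{x\in\mathcal P: r(x)\ge R^h\}$, with the radii from Lemma 2.1. The points of $X_h$ are at least $R^h$ apart. By (1), every point of $\mathcal P$ is at distance less than $R^h$ from $X_h$.

For $x\in X_h$ consider the $M$ disjoint *bands*
$$\{t\in\mathcal P: R^hq^j\le|xt|<R^hq^{j+1}\},\qquad 1\le j\le M.$$
Let $B_h(x)$ be a band with the fewest points, and let $j_h(x)$ be its index. For $u\in\mathcal P$, fix a nearest point $x\in X_h$ and define the *cut*
$$\kappa_h(u)=12R^hq^{j_h(x)}\in(R^h,R^{h+1}).$$
The cuts divide $\mathcal P\setminus\{u\}$ into the shells $\{z:\kappa_h(u)\le|uz|<\kappa_{h+1}(u)\}$. Let $W(u)$ be the union of the shells that meet $T(u)$, and build $G$ from these lists.

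*Degree.* Since $10K\le R^2$, statement (3) shows that $W(u)$ consists of $O_d(1)$ shells. The radii of each shell have ratio at most $R^2$. By Lemma 2.2(2), the out-degree is $O_d(\eta^{-d}\log R)$, as claimed.

*Stretch.* The worst-case bound is Lemma 2.3. Fix $s$, and call $t$ *bad* if $\mathrm{fs}_G(s,t)>1+32\eta$. For a bad $t$, let $D=|st|$ and take the node $u$ from Lemma 2.3. Then $t\notin W(u)$ and $D/2\le|ut|\le2D$.

By Lemma 2.2(3), there is $z\in W(u)$ with $\eta D/2<|uz|<4D$. The points $t$ and $z$ lie in different shells of $u$. So some cut $\kappa_h(u)=12R^hq^j$ lies in $(\eta D/2,4D)$, where $j=j_h(x)$ for a point $x\in X_h$ with $|ux|<R^h$. This means that
$$3R^hq^j<D<\frac{24}{\eta}R^hq^j<R^{h+1}.$$
Consequently $|su|\le D/R<R^h$, and so $|sx|<2R^h$. It follows that
$$R^hq^j\le|xt|<\Big(\frac{24}{\eta}+2\Big)R^hq^j<R^hq^{j+1}.$$
Thus every bad $t$ lies in $B_h(x)$ for some $h$ and some $x\in X_h$ with $|sx|<2R^h$.

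For each $h$ there are at most $5^d$ such points $x$, by comparing volumes. All bands of such an $x$ are contained in
$$Y_h=\{t\in\mathcal P:R^h\le|st|<2R^{h+1}\},$$
so $|B_h(x)|\le|Y_h|/M$. Every $t\ne s$ lies in at most two sets $Y_h$. Hence at most $2\cdot5^d\eta(n-1)$ destinations are bad. Their stretch is below 4, so the average is at most $1+32\eta+6\cdot5^d\eta\le1+\varepsilon$. ∎

## 3 Stretch at Most Three

All instances in this section are planar, so the bounds hold for every $d\ge2$.

### The Spiral

We identify the plane with $\mathbb C$. For an integer $J\ge100$, put
$$\theta=\pi/J,\qquad\gamma=4\theta^2,\qquad\lambda=\tfrac12+\gamma.$$
Let $g$ be the least integer with $\lambda^{g+1}\le\gamma/2$. Then $1\le g=O(\log J)$.

Let $\varphi_j=j\theta$ for $0\le j\le J$. For $j>J$, let $\varphi_j$ alternate between $\pi-\theta$ and $\pi$, starting with $\pi-\theta$. Thus $|\varphi_{j+1}-\varphi_j|=\theta$ for all $j$.

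Given positive integers $N$, $p$ and $m\ge J$, the point set consists of the arcs
$$C_0=\{e^{ia\theta/N}:0\le a<N\},$$
$$C_j=\{\lambda^je^{i(\varphi_j+a\theta/p)}:0\le a<p\}\quad(1\le j\le m),$$
$$U=\lambda^{m+1}C_0.$$
It has $2N+mp$ points. The arcs $C_j$ shrink by a factor of almost 2 per step. They slowly make half a turn and then approach the origin from the left. The tiny arc $U$ faces $C_0$.

Call $j$ a *gap* of $u\in U$ if $j+g\le m$ and $u$ has an out-neighbor in $C_j$, but none in $C_{j+1},\dots,C_{j+g}$.

**Lemma 3.1.** *Let greedy routing be enabled, and let $L\ge1$ be an integer with $m\ge J+gL$. Then every $u\in U$ with at most $L$ out-neighbors has a gap.*

*Proof.* Consider the destination $t=u/|u|\in C_0$, which is at distance $1-\lambda^{m+1}$ from $u$. No point of $U$ is closer to $t$, since all of them have the same norm. A point of $C_j$ with $j\ge J$ forms an angle of at least $\pi-2\theta$ with $t$, so it is at distance more than 1 from $t$. Hence $u$ has an out-neighbor in some $C_{j_0}$ with $j_0<J$.

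If $u$ had no gap, we would successively find out-neighbors in arcs $C_{j_1},\dots,C_{j_L}$ with $j_{i-1}<j_i\le j_{i-1}+g$. This would give $L+1$ out-neighbors. ∎

**Lemma 3.2.** *Let $j$ be a gap of $u\in U$, let $t\in C_{j+1}$, and rescale so that $C_j$ has radius 1. Every steepest path from $u$ to $t$ first moves to a point $w\in C_j$, and $|wt|\ge1-\lambda$. If the rest of the path has length at least $1-\lambda+\xi$ with $\xi\ge0$, then its stretch is at least $3-12\gamma+\xi$.*

*Proof.* Any $w\in C_j$ forms an angle $\psi<2\theta$ with $t$. Hence
$$(1-\lambda)^2\le|wt|^2=(1-\lambda)^2+4\lambda\sin^2(\psi/2)\le(1-\lambda)^2+\gamma=\lambda^2-\gamma<(\lambda-\gamma/2)^2.$$
Points of $U$ and of the arcs $C_i$ with $i>j+g$ have norm at most $\lambda^{g+1}\le\gamma/2$. So they are at distance at least $\lambda-\gamma/2$ from $t$. Points of the arcs $C_i$ with $i<j$ are at distance at least $1/\lambda-\lambda>\lambda$ from $t$. As $j$ is a gap, the first hop goes to $C_j$.

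This hop has length at least $1-\gamma/2$, while $|ut|\le\lambda+\gamma/2=(1+3\gamma)/2\le1$. The stretch is therefore at least
$$\frac{3(1-\gamma)}{1+3\gamma}+\xi\ge3-12\gamma+\xi.\qquad∎$$

### Number of Edges

**Theorem 3.3.** *Fix $1<\tau<3$. For all sufficiently large $n$ and all $\Delta\ge n^2$ there is a set of $n$ points in the plane, with spread at most $\Delta$, that has the following property. Every directed or undirected network in which each ordered pair is joined by a steepest path of stretch at most $\tau$ has $\Omega(n\min\{n,\log\Delta\})$ edges. For $\Delta=2^n$ this is $\Omega(n^2)$.*

*Conversely, for fixed $d$, out-degree $O(\min\{n,\log(2\Delta)\})$ suffices for forwarding stretch $\tau$ on every set of $n$ points in $\mathbb R^d$ with spread at most $\Delta$.*

*Proof.* Choose the constant $J$ so that $3-12\gamma>\tau$, and let $p=1$. Let $m$ be the largest integer of the same parity as $n$ with
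$$m\le\min\{n/2,\ \tfrac13\log_2\Delta\},$$
and let $N=(n-m)/2\ge n/4$.

The diameter of the spiral is at most 2, and its smallest distance is at least $\lambda^{m+1}\theta/(2N)$. So its spread is at most $2Jn2^m\le2J\Delta^{5/6}$, which is at most $\Delta$ for large $n$.

The network enables greedy routing. By Lemma 3.2 with $\xi=0$, no $u\in U$ has a gap. By Lemma 3.1, each of the $N$ points of $U$ has more than $\lfloor(m-J)/g\rfloor=\Omega(m)$ out-neighbors. For an undirected network, apply this to its bidirected version.

The converse is implicit in [15, 18]. It also follows from Section 2 with $W(y)=\mathcal P\setminus\{y\}$. The out-degree is then $O_d(\eta^{-d}\log(2\Delta))$. Every node sees every destination, so the stretch is at most $(1+6\eta)/(1-6\eta)$, which is at most $\tau$ for small $\eta$. ∎

### Out-Degree

With several points per arc, a packet that has overshot cannot always return directly. This pushes the stretch above 3.

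**Theorem 3.4.** *For every $k\ge1$ there is a set of $O(k^2\log(k+1))$ points in the plane with the following property. In every network with out-degree at most $k$ that enables greedy routing, there is a pair for which all steepest paths have stretch at least $3+\Omega(1/k^2)$.*

*Proof.* Take $N=p=k+1$, $J=1300p$ and $m=J+gk$. By Lemma 3.1, any $u\in U$ has a gap $j$. Rescale as in Lemma 3.2.

The arguments of $C_j$ and of $C_{j+1}$ lie in two disjoint adjacent intervals of length $\theta$. So one and the same out-neighbor $w\in C_j$ of $u$ is the unique closest one for all $t\in C_{j+1}$. Since $|C_{j+1}|>k$, we can choose $t\in C_{j+1}$ that is not an out-neighbor of $w$. The path from $u$ to $t$ therefore visits $w$ and then some $x\notin\{w,t\}$.

Every other point of the instance is at distance at least $\xi=\theta/(4p)$ from $w$ and from $t$. There are two cases.

- If $|x|\ge1$, then $|wx|\ge\xi$ and $|xt|\ge1-\lambda$.
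- Otherwise $|x|\le\lambda$, and then $|wx|\ge1-\lambda$ and $|xt|\ge\xi$.

In both cases Lemma 3.2 gives stretch at least $3-48\theta^2+\theta/(4p)$. Since $\theta=\pi/(1300p)\le1/(384p)$, this is at least $3+\theta/(8p)$. ∎

Thus the out-degree needed for stretch $3+\varepsilon$ in the plane lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-2}\log(2/\varepsilon))$. No constant out-degree suffices for stretch 3.

## 4 Approximate Equilibria

### $\Theta$-Graphs

In the $\Theta_8$-graph, every node divides the plane into eight cones, bounded by the directions that are multiples of $45^\circ$. In each cone it links to the point whose projection onto the bisector is nearest. We first show that the stability of this network does not survive the change of routing rule.

**Theorem 4.1.** *For infinitely many $n$ there are $n$ points in the plane whose $\Theta_8$-graph has forwarding stretch $\Omega(n)$. In the forwarding game on this network, some agent can reduce its cost by a factor of $\Omega(n/(\alpha+1))$.*

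*Proof.* Consider the two rays $\{(-y/10,-y):y>0\}$ and $\{(y/10,-y):y>0\}$, and call $y$ the *depth*. Let $\mu=1/(200m)$. For $0\le i\le2m$, place a point $z_i$ at depth $1+(2m-i)\mu$, on the left ray if $i$ is even and on the right ray otherwise. Place a point $z_i'$ on the same ray as $z_i$, at depth smaller by $\mu/2$. Finally, add a sufficiently small cluster $T$ of $m$ points around the origin. Then $n=5m+2$.

Let $i<2m$. By symmetry, assume that $i$ is even. The points closer to the origin than $z_i$ lie in two cones of $z_i$.

- The cone between $45^\circ$ and $90^\circ$ contains $T$ and the shallower points of the left ray. Here $z_i$ links to $z_i'$.
- The cone between $0^\circ$ and $45^\circ$ contains the shallower points of the right ray. Their projections onto the bisector decrease with depth, so $z_i$ links to $z_{i+1}$.

Since $z_{i+1}$ is closer than $z_i'$ to every $t\in T$, a packet for $t$ moves from $z_i$ to $z_{i+1}$. So a packet from $z_0$ makes $2m$ hops of length at least $1/5$, while $|z_0t|\le1.1$. The stretch is at least $m/3$, and $z_0$ has cost at least $m^2/3$. By buying all edges it would pay $(\alpha+1)(n-1)$. ∎

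### Stable Networks

**Theorem 4.2.** *For every $d$ and $\varepsilon\in(0,1)$ there is $k=O_d(\varepsilon^{-d-1}\log(2/\varepsilon))$ with the following property. Every finite $\mathcal P\subset\mathbb R^d$ has a network that, for all $\alpha>0$ simultaneously, is a $\beta$-NE of the forwarding game with*
$$\beta=\min\Big\{k,\ 1+\varepsilon+\frac{\alpha k}{n-1}\Big\}.$$
*Its social cost is at most $\beta$ times the optimum. The same network has both properties in the games of [4] and [19].*

*Proof.* Take the network of Theorem 2.5, and let $k\ge2$ be the bound on its out-degree. Shortest paths and shortest greedy paths are no longer than steepest paths. So in each of the three games every agent pays at most $\alpha k+(1+\varepsilon)(n-1)$.

In any network, every agent pays at least $\alpha+n-1$, because all stretches are at least 1 and an agent without edges pays the penalty for every destination. The ratio of the two bounds is at most $\beta$. ∎

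For fixed $d$ and $\varepsilon=1/2$ this is a constant factor for every $\alpha$. If $\alpha=o(n)$, letting $\varepsilon$ tend to 0 slowly gives a $(1+o(1))$-NE.

## 5 Conclusion

In fixed dimension, the long detours of closest-neighbor forwarding can be avoided by choosing the network well. Bounded out-degree suffices for every stretch above 3, and for average stretch close to 1 at every source. Every constant stretch below 3 can force a constant fraction of all possible edges, already in the plane.

We have not determined the total number of edges needed for stretch exactly 3. For point sets with distinct distances it is subquadratic: a greedy path with two hops has stretch below 3, so the networks of [8] give $O(n^{3/2}\sqrt{\log n})$ edges. It is also open whether constant stretch is possible when in-degrees must be bounded too, and how small the approximation factor for equilibria of the forwarding game can be made when $\alpha$ is large.

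## References

1. S. Arya, G. Das, D. M. Mount, J. S. Salowe, M. Smid. Euclidean spanners: short, thin, and lanky. STOC 1995.
2. S. Arya, D. M. Mount. Approximate nearest neighbor queries in fixed dimensions. SODA 1993.
3. V. Ashvinkumar, J. Gudmundsson, C. Levcopoulos, B. J. Nilsson, A. van Renssen. Local routing in sparse and lightweight geometric graphs. arXiv:1909.10215.
4. J. Berger, T. Friedrich, P. Lenzner, P. Machaira, J. Ruff. Strategic network creation for enabling greedy routing. AAAI 2025; arXiv:2403.15307.
5. P. Bose, P. Morin. Online routing in triangulations. SIAM J. Comput. 33, 2004.
6. T.-H. H. Chan, A. Gupta, B. M. Maggs, S. Zhou. On hierarchical routing in doubling metrics. SODA 2005.
7. K. L. Clarkson. Approximation algorithms for shortest path motion planning. STOC 1987.
8. H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. arXiv:2405.18680.
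9. V. Dujmović, P. Morin, M. Smid. Average stretch factor: how low does it go? arXiv:1305.4170.
10. A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, S. Shenker. On a network creation game. PODC 2003.
11. R. Flury, S. V. Pemmaraju, R. Wattenhofer. Greedy routing with bounded stretch. INFOCOM 2009.
12. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci. 38, 1985.
13. S. Har-Peled, B. Raichel, E. W. Robson. The road to the closest point is paved by good neighbors. Preprint, 2025.
14. D. S. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM 32, 1985.
15. P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations: guarantees and limitations. NeurIPS 2023.
16. J. M. Keil. Approximating the complete Euclidean graph. SWAT 1988.
17. P. Lenzner, P. Machaira. Greedy routing reachability games. arXiv:2601.23126.
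18. S. Lu, Y. Tao. Proximity graphs for similarity search: fast construction, lower bounds, and Euclidean separation. arXiv:2509.07732.
19. T. Moscibroda, S. Schmid, R. Wattenhofer. On the topologies formed by selfish peers. PODC 2006.
20. W. Si, Q. Tse, G. Mao, A. Y. Zomaya. On the performance of greedy forwarding on Yao and Theta graphs. J. Parallel Distrib. Comput. 117, 2018.
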